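# Contextual Pricing with Limited Inventory: Near-Optimal Regret for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who posts personalized prices, observes only whether each customer buys, and holds $k$ units of stock spread over $m$ resources. For continuous prices and a general class $\Pi$ of pricing rules, existing worst-case regret bounds have exponent $2/3$ or more. We show that discretization need not cost more than logarithmic factors if valuations are regular given the covariates and $\Pi$ contains an optimal solution. No model of demand is required, and no smoothness in the price or the covariates. For a finite class our regret is $\tilde O(\sqrt{k(\ln|\Pi|+m)})$. For an arbitrary class it is $\tilde O(k\delta^*+\sqrt{mk})$, where $\delta^*$ is the scale $\delta$ at which the metric entropy of $\Pi$ crosses $k\delta^2$. With one resource, we prove a lower bound of $\tilde\Omega(k\delta^*)$ for every class whose prices lie in a fixed interior range.

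## 1 Introduction

Hotels, airlines and ticket platforms quote each visitor a price that depends on what they know about her. They sell from a fixed stock, and they must learn how to price while that stock runs down. In our model, customers arrive one at a time, each with observable covariates and a request for a bundle of resources. The seller posts a price and sees whether it is accepted. This is the contextual pricing problem with limited supply of Badanidiyuru et al. (2014), extended to several resources.

Three features make the problem difficult. *First*, prices are continuous. Square-root regret is known for a finite menu of prices, but a fixed grid trades estimation error against rounding error and loses that rate.

*Second*, the seller has a class of pricing rules and no model of demand. Two customers with the same optimal price may have very different demand curves, so there is no demand function to estimate.

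*Third*, inventory is limited. The right price depends on the opportunity cost of the stock, and this cost must also be learned.

We ask what regret is achievable, for a given class of rules, when all three features are present. We answer this up to logarithmic factors under two assumptions: valuations are regular in the sense of Myerson (1981), and the class contains an optimal solution. If either assumption is dropped, square-root regret is impossible.

Our starting point is the *free exploration* idea of Shah et al. (2019). They search over pricing rules instead of demand curves, and observe that one posted price checks every rule that recommends a nearby price to the current customer. Their analysis needs the surviving recommendations to lie in a short interval, which they obtain from a log-linear model and a curvature assumption.

We show that free exploration works without such an interval. We sort the rules by the prices they recommend and cut them into blocks of geometrically decreasing weight. A grid of $O(\ln^3 n)$ prices, rebuilt for each of the $n$ customers, then checks all the rules. This grid is coarse, so rounding can cost a rule a great deal. Regularity lets us refund that loss to the optimal rule by extrapolating from lower prices. The main step is to design refunds whose weighted average the seller can actually earn, even when she is using the wrong opportunity cost.

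### 1.1 Related work

**Pricing without covariates.** Kleinberg and Leighton (2003) show that regret of order $n^{2/3}$ is unavoidable for general demand. Babaioff et al. (2012) obtain the rate $k^{2/3}$ with $k$ items, and the rate $\sqrt k$ with a distribution-dependent constant under further conditions. Singla and Wang (2024) prove that a regular revenue curve is concave to the left of its peak, and deduce $\tilde O(\sqrt n)$ regret with unlimited supply. Our extrapolation rests on their property.

**Pricing with covariates.** The closest works are described below and compared in Table 1.

1. Badanidiyuru et al. (2014) and Agrawal et al. (2016) obtain square-root regret for contextual bandits with knapsacks and finitely many actions. For continuous prices, one resource and Lipschitz demand, the former obtain $\tilde O(n^{3/5}k^{1/5}\ln^{1/5}|\Pi|)$ by discretizing.
2. Krishnamurthy et al. (2019) treat continuous actions and general classes without inventory. Their worst-case rate for Lipschitz rewards is $n^{2/3}$, with improvements on benign instances. Xu and Wang (2022) find the same exponent for linear pricing rules.
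3. Chen and Gallego (2022) obtain square-root regret with inventory for finitely many customer types, under smoothness and curvature assumptions.
4. Shah et al. (2019) obtain $\tilde O(\sqrt n)$ regret for log-linear valuations. Fan et al. (2026) learn the optimal price map directly in an additive-noise model. Both assume quadratic growth of the revenue loss and unlimited supply.

| | General class | Inventory | Continuous prices | Worst-case square-root rate |
|---|:-:|:-:|:-:|:-:|
| Badanidiyuru et al. (2014), pricing | ✓ | ✓ | ✓ | |
| Agrawal et al. (2016) | ✓ | ✓ | | ✓ |
| Krishnamurthy et al. (2019) | ✓ | | ✓ | |
| Shah et al. (2019) | | | ✓ | ✓ |
| Chen and Gallego (2022) | | ✓ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1. Each row holds under that paper's own assumptions. The last column refers to finite or parametric classes.*

**Learning techniques.** Exponential weights with an added uniform expert come from Auer et al. (2002). Pricing resources by online dual updates is standard (Immorlica et al., 2019; Balseiro et al., 2023). Reward estimates that exploit convexity and adapt to the current weights appear in Bubeck et al. (2017). Covers built from past covariates appear in Lazaric and Munos (2009) and Wu et al. (2023). Our lower bound adapts a counting argument of Alon et al. (1997). The new ingredients are the blocks and scores of Section 3.1, which are analyzed in Lemmas 2 and 3.

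## 2 Preliminaries

We describe the model, the benchmark and our assumptions. Throughout, $C$ denotes a positive universal constant that may change from line to line.

### 2.1 Model

There are $n\ge2$ customers and $m$ resources. Resource $i$ has integer stock $k_i\in[1,n]$. We write $\mathbf k=(k_1,\dots,k_m)$ and $k=\sum_i k_i$.

Customer $t$ has a covariate $X_t$ and a valuation $V_t\in[0,1)$. She requests the bundle $a(X_t)\in\{0,1\}^m\setminus\{0\}$, where the map $a$ is known. The seller sees $X_t$, posts $p_t\in[0,1]$, and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$. A sale earns $p_t$ and consumes the bundle. Stock may never be exceeded. The price $1$ turns a customer away. Unlimited supply is the case $m=1$, $k=n$.

**A1.** The pairs $(X_t,V_t)$ are i.i.d. with an unknown distribution.

Let $S_x(p)=\mathbb P(V\ge p\mid X=x)$. A *rule* is a measurable map from covariates to $[0,1]$. The seller is given a class $\Pi$ of rules. We assume the usual measurability conditions, which hold automatically if $\Pi$ is countable.

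Rules are *$\delta$-separated* on a list of points if any two of them differ by more than $\delta$ at some point of the list. Let $e^{H(\delta)}$ be the largest size of a subset of $\Pi$ that is $\delta$-separated on some list of $n$ points. A maximal separated set is a cover. Hence, on any $n$ or fewer points, $\Pi$ has a $\delta$-cover in the maximum norm consisting of at most $e^{H(\delta)}$ of its members. The function $H$ is nonincreasing, and we define
$$\delta^*=\inf\{\delta>0:\ H(\delta)\le k\delta^2\}.$$

### 2.2 The oracle and regret

For a rule $\pi$, let
$$\mathrm{Rev}(\pi)=n\,\mathbb E[\pi(X)S_X(\pi(X))],\qquad \mathrm{Use}(\pi)=n\,\mathbb E[a(X)S_X(\pi(X))].$$
Extend both linearly to finite mixtures of rules. A mixture is *feasible* if $\mathrm{Use}\le\mathbf k$.

The oracle knows the distribution of $(X,V)$ and may use any feasible mixture, including rules outside $\Pi$. Let $\mathrm{OPT}$ be the supremum of its revenue. This is the usual fluid benchmark, which bounds the expected revenue of every dynamic policy (Gallego and van Ryzin, 1997). Bundles are nonempty, so a feasible mixture makes at most $k$ sales in expectation, and $\mathrm{OPT}\le k$. The regret is
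$$R_n=\mathrm{OPT}-\mathbb E\sum_{t=1}^n p_tY_t .$$

**Proposition 1.** There is $\lambda^*\in[0,1]^m$ with the following property. Let $v(x)=\min\{1,\langle\lambda^*,a(x)\rangle\}$. If $\pi$ has positive weight in an optimal feasible mixture, then almost surely $\pi(X)$ maximizes $(p-v(X))S_X(p)$ over $p\in[0,1]$.

Both propositions of this section are proved in Appendix C.

### 2.3 Regularity and realizability

We call a demand curve $S$ *regular* if $1/S$ is convex on the interval $\{p>0:S(p)>0\}$. For a positive density, this is Myerson's condition that the virtual value is nondecreasing (see Ewerhart, 2013). It covers all distributions with a monotone hazard rate. Our formulation also allows atoms at zero and at the top of the support.

**A2.** Each $S_x$ is regular.

**A3.** Some feasible finite mixture of rules in $\Pi$ has revenue $\mathrm{OPT}$.

For a given curve $S$, write $f_c(p)=(p-c)S(p)$ for the profit at cost $c$. We use A2 only through the next statement, whose first part is the half-concavity property of Singla and Wang (2024).

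**Proposition 2.** Let $S$ be regular and $0\le c\le y\le1$. Suppose that $f_c(p)\le f_c(y)$ for all $p\in[c,y]$. Then $f_c$ is concave and nondecreasing on $[c,y]$. Moreover, if $u\in[c,y]$, $0\le z\le g\le u$, $r\ge0$ and $u-g\le(g-z)/8+r$, then
$$f_c(u)-f_c(g)\le \tfrac18\big(f_c(g)-f_c(z)\big)+r .$$

### 2.4 Connection to assumptions in Shah et al. (2019)

In their model, $V=Ze^{\theta^\top X}$ with $Z$ independent of $X$, and supply is unlimited. The optimal rule then has the form $ze^{\theta^\top x}$, so A3 holds for a parametric class after rescaling. We keep this consequence and discard the model that produced it. Assumption A2 takes the place of their two-sided quadratic growth condition. Neither implies the other, but A2 involves no constants and allows both flat and sharp peaks.

## 3 Pricing policies

We present our main policy, Checking Under Regularity and Budgets (CURB). We then give a simpler variant for use when A2 or A3 fails.

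### 3.1 CURB policy

The policy takes a scale $\delta>0$. Set $\varepsilon=1/n$, $M=e^{H(\delta)}$, $L=\lceil\log_2n\rceil$ and $J=L+1$.

**Experts.** For $r=0,\dots,L-1$, after time $2^r$ we form a list of $M$ rules in $\Pi$, with repetitions allowed, that $\delta$-covers $\Pi$ on $X_1,\dots,X_{2^r}$.

An expert $e$ consists of one index in $\{1,\dots,M\}$ for each $r$, together with a vector $\lambda^e\in\{0,\varepsilon/m,2\varepsilon/m,\dots,1\}^m$. At a time $t\in(2^r,2^{r+1}]$, let $\hat\pi$ be the rule that its index selects from list $r$. The expert announces
$$y_e=(\hat\pi(X_t)-3\delta)_+,\qquad v_e=\min\{1,\langle\lambda^e,a(X_t)\rangle\}.$$
At $t=1$ it uses $y_e=0$. The announcement is a claim that the best price at cost $v_e$ lies just above $y_e$.

We add an expert $0$ that makes no announcement. There are $N=M^L(mn+1)^m+1$ experts in all. Their weights $w_e$ sum to one and are initially equal.

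At each time $t$ we perform the following five steps. We write $S=S_{X_t}$ and usually omit the index $t$.

**Step 1: set the opportunity cost.** Let $\rho_i=(k_i-\sqrt{k_i})/n$, and maintain
$$Q_{i,1}=0,\qquad Q_{i,t+1}=(Q_{i,t}+a_i(X_t)Y_t-\rho_i)_+ .$$
Put $\lambda_{i,t}=Q_{i,t}/\sqrt{k_i}$ and $c=c_t=\min\{1,\langle\lambda_t,a(X_t)\rangle\}$.

**Step 2: form groups and blocks.** For $e\ne0$, let $D_e=0$ if $v_e-c<\varepsilon$. Otherwise let $D_e$ be the largest element of $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that is at most $v_e-c$. Experts with the same value $D$ form a *group*. The *effective price* of $e$ is $\bar y_e=\max\{y_e,v_e,c\}$, which is at least $c+D_e$.

Within each group, order the experts by decreasing effective price. Cut the group's weight into consecutive *blocks* $1,\dots,J$ whose masses satisfy $W_{j+1}=W_j/2$. An expert may be split between blocks. Let $\kappa_e(j)$ be the fraction of its weight that lies in block $j$.

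**Step 3: round the prices.** Let $b_j$ be the lowest effective price in block $j$. If $\kappa_e(j)>0$, let $g_e(j)$ be $\bar y_e$ rounded down to the grid
$$\{\,b_j+8\varepsilon((9/8)^i-1):\ i=0,1,2,\dots\}.$$
The spacing of this grid gives
$$0\le \bar y_e-g_e(j)\le (g_e(j)-b_j)/8+\varepsilon. \tag{1}$$

Let $\mu_j$ be the distribution of $g_e(j)$ under the weights $w_e\kappa_e(j)/W_j$. For a measure $\mu$, write $\mu f=\int f\,d\mu$.

Let $P\subset[c,1]$ be the set of all rounded prices in all groups, and let $U$ be the uniform distribution on $P$. There are $O(\ln n)$ groups, $O(\ln n)$ blocks per group, and $O(\ln n)$ grid points in $[0,1]$ per block. We may therefore fix a deterministic bound $|P|\le K=O(\ln^3n)$.

**Step 4: define scores.** For an expert in group $D$ and block $j$, write $g=g_e(j)$ and set
$$I_{e,j}=\begin{cases}\frac14\big(f_{c+2D}(g)-\mu_{j+1}f_{c+2D}\big),& j<J,\\ 2,& j=J,\end{cases}$$
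$$T_{e,j}=\begin{cases}f_{c+D}(g)-\mu_{j-1}f_{c+D},& j>1\text{ and }D>0,\\ 0,&\text{otherwise.}\end{cases}$$
The scores are $s_0=Uf_c$ and
$$s_e=\sum_j\kappa_e(j)\,\big[f_c(g_e(j))+I_{e,j}+T_{e,j}\big]\qquad(e\neq0).$$

The term $I$ refunds the rounding loss by extrapolating from the block below. The extrapolation is valid only up to the peak, so it must use a cost at least as large as the expert's claim. On its own, this would favor experts who claim high costs. The term $T$ tests the claim against the block above and cancels that advantage on average.

The seller cannot compute the scores, but they are affine in $S$ with known coefficients:
$$s_e=\beta_e+\sum_{p\in P}\sigma_e(p)S(p),$$
where $\beta_e=2\kappa_e(J)$ and $\beta_0=0$.

**Step 5: post a price and update.** Define
$$\nu=w_0U+\sum_{\text{groups}}\Big[\sum_{j=1}^JW_j\mu_j\pm\frac14\sum_{j<J}W_j(\mu_j-\mu_{j+1})\Big], \tag{2}$$
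with sign $+$ for the group $D=0$ and sign $-$ for the others. Lemma 3 shows that $\nu$ is a probability distribution. Let
$$\eta=\min\Big\{\frac1{224K},\sqrt{\frac{\ln N}{Kk}}\Big\},\qquad q=(1-8\eta K)\,\nu+8\eta K\,U .$$
Post $p_t\sim q$ and observe $Y_t$. Multiply each weight $w_e$ by $\exp(\eta\hat s_e)$, where
$$\hat s_e=\beta_e+\sigma_e(p_t)Y_t/q(p_t),$$
and renormalize.

### 3.2 A variant with a fixed grid

For finite $\Pi$, *Fixed-Grid CURB* uses the rules themselves as experts, together with expert $0$. Thus $N=|\Pi|+1$. It takes $\delta=(\ln N/k)^{1/3}$, $K=1+1/\delta$ and $P=\{c,c+\delta,c+2\delta,\dots\}\cap[0,1]$.

Let $g_\pi$ be $\max\{\pi(X_t),c\}$ rounded down to $P$. The score of $\pi$ is $f_c(g_\pi)$. The distribution $\nu$ is $w_0U$ plus mass $w_\pi$ at each $g_\pi$. Step 1 and the remainder of Step 5 are unchanged.

## 4 Regret analysis

Our main result is the following. It is proved in Appendix B.

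**Theorem 1.** Under A1, A2 and A3, CURB never exceeds the stock, and for every $\delta>0$ it satisfies
$$R_n\le C\Big(\delta k+\ln^2(mn)\sqrt{k\,(H(\delta)+m)}\Big).$$
In particular, the choice $\delta=\delta^*+k^{-1/2}$ gives
$$R_n\le C\ln^2(mn)\big(k\delta^*+\sqrt{mk}\big).$$

The dependence on $\Pi$ is tight class by class. The next result is proved in Appendix D.

**Theorem 2.** Let $m=1$. Let $\Pi$ be any class of rules with values in $[1/4,3/4]$ and with $k\delta^*\ge1$. For every pricing policy there is an instance satisfying A1, A2 and A3 on which
$$R_n\ge \frac{k\delta^*}{C\ln n}.$$

First, suppose that two rules in such a class differ somewhere by more than $k^{-1/2}$. Then $k\delta^*\ge\sqrt{k\ln2}$, and the two theorems show that the minimax regret is $\tilde\Theta(k\delta^*)$. Standard entropy estimates give the following bounds.

| Class of rules | Bound on $k\delta^*$, up to logarithms |
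|---|---|
| $M$ rules | $\sqrt{k\ln M}$ |
| Pseudo-dimension $d$ | $\sqrt{kd}$ |
| Hölder smoothness $\beta$ on $[0,1]^d$, with $\beta,d$ fixed | $k^{(\beta+d)/(2\beta+d)}$ |
| Linear rules with bounded norms, in any dimension | $k^{3/4}$ |

Second, the term $\sqrt{mk}$ is a cost of the benchmark that even an informed seller can incur. Take $m$ equally likely customer types, each with its own resource of stock $k/m$. Let the valuation be $1/2$ with probability $k/n\le1/2$ and zero otherwise. The number of willing buyers of each type is binomial, and its expected shortfall below the stock has order $\sqrt{k/m}$.

Third, neither A2 nor A3 can be removed. Take $k=n$ and let $\Pi$ be the constant rules. Without A2, the $n^{2/3}$ lower bound of Kleinberg and Leighton (2003) applies directly. Without A3, it applies to regret against the best rule in $\Pi$. To see this, draw covariates uniformly from a very large finite set, and attach to each point a valuation sampled in advance from their hard distribution. Each conditional law is a point mass, hence regular, and the covariates are useless unless one repeats.

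Finally, the exponent $2/3$ is attainable with neither assumption. The following by-product improves the pricing bound of Badanidiyuru et al. (2014) and removes their Lipschitz condition.

**Proposition 3.** Assume only A1. Let $\Pi$ be finite and contain the constant rule $1$. The expected revenue of Fixed-Grid CURB is at least that of the best feasible mixture of rules in $\Pi$, minus
$$C\big(k^{2/3}\ln^{1/3}(1+|\Pi|)+\sqrt{mk}\big).$$

These guarantees are statistical. CURB enumerates its experts, and we do not know a computationally efficient version for general classes.

## Appendix A. A class of examples where A1, A2 and A3 are satisfied

Take $m=1$ and i.i.d. customers with $S_x(p)=\alpha(x)e^{-p/\theta(x)}$ on $(0,3/4]$ and $S_x(p)=0$ above $3/4$. Here $\theta>0$ belongs to a known class, and $\alpha$ is an arbitrary measurable function with values in $(0,1]$. Then A2 holds.

At a cost $v\le3/4$, a best price is $\min\{v+\theta(x),3/4\}$. Let $\Pi$ contain these rules and the constant rule $1$. Expected sales are continuous in $v$, so one of three cases occurs:

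- The rule with $v=0$ is feasible.
- Some $v$ uses exactly the stock.
- A mixture of the rule with $v=3/4$ and the constant rule $1$ uses exactly the stock.

In each case, complementary slackness gives A3.

The same mixture stays optimal if each $S_x$ is replaced by any regular curve that lies below it and agrees with it at the prices the mixture uses. This replacement can be made separately for each $x$. The family of demand models is therefore non-parametric in both the price and the covariate, even when $\Pi$ is parametric.

## Appendix B. Proof of Theorem 1

We state five lemmas and then combine them. Their proofs are in Appendix C.

First, some expert tracks any given rule from below at almost all times.

**Lemma 1.** Fix $\pi\in\Pi$. The indices of an expert can be chosen, as a function of $X_1,\dots,X_n$ alone, so that the number $B$ of times at which
$$\pi(X_t)-6\delta\le y_e\le\pi(X_t)$$
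fails satisfies $\mathbb E B\le1+L(\log_2M+2)$.

Second, an expert with a correct claim loses almost nothing to rounding, whatever cost the seller is using.

**Lemma 2.** Fix a time at which $S$ is regular. Let $y^*$ maximize $f_v$ on $[0,1]$, where $v\in[0,1]$. If $v-\varepsilon\le v_e\le v$ and $y^*-\Delta\le y_e\le y^*$, then
$$s_e\ge f_c(y^*)-2\Delta S(y^*)-5\varepsilon .$$
Without any of these hypotheses, $s_e\ge-2$.

Third, the seller can earn the average score, and $\nu$ puts enough mass on the prices needed to estimate the scores.

**Lemma 3.** At each time, $\nu$ is a probability distribution on $P$, and
$$\sum_ew_es_e\le\nu f_c+2\varepsilon,\qquad 0\le\beta_e\le2,\qquad \sum_ew_e\beta_e\le2\varepsilon .$$
There are also functions $\tau_e:P\to[0,4]$ such that $|\sigma_e(p)|\le(p-c)\tau_e(p)$ and $\sum_ew_e\tau_e(p)\le7\nu(p)$.

Fourth, the cost of learning scales with the profit earned, not with the number of customers. The next lemma uses the scores only through Lemma 3 and the definition $s_0=Uf_c$.

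**Lemma 4.** Condition on $X_1,\dots,X_n$, and let $A=\mathbb E\sum_t(p_t-c_t)Y_t$. Every expert satisfies
$$\mathbb E\sum_ts_{e,t}\le(1+256\eta K)A+\frac{2\ln N}{\eta}+6 .$$

Last, the opportunity costs enforce the inventory constraints.

**Lemma 5.** On every sample path, the stock is never exceeded, and
$$\sum_tc_tY_t\ge\frac1n\sum_t\langle\lambda_t,\mathbf k\rangle-3\sqrt{mk}.$$

We now prove the theorem. Let $\pi$ have positive weight in the mixture from A3. Consider the expert whose indices are given by Lemma 1 and whose vector $\lambda^e$ is $\lambda^*$ rounded down to the grid. At every time, $v(X_t)-\varepsilon\le v_e\le v(X_t)$.

By Proposition 1, Lemma 2 applies with $y^*=\pi(X_t)$ and $\Delta=6\delta$ at all but $B$ times. At the remaining times, $s_e\ge-2\ge f_c(\pi(X_t))-3$. Since $c_t\le\langle\lambda_t,a(X_t)\rangle$, we obtain
$$\sum_ts_{e,t}\ge\sum_t\big(\pi(X_t)-\langle\lambda_t,a(X_t)\rangle-12\delta\big)S_{X_t}(\pi(X_t))-5-3B. \tag{3}$$

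Given the covariates, this expert is fixed, so Lemma 4 applies to it. At most $k$ sales occur, so $A\le k$. The choice of $\eta$ gives
$$256\eta Kk+\frac{2\ln N}\eta\le C\big(\sqrt{Kk\ln N}+K\ln N\big).$$

Take expectations in (3), using that $X_t$ is independent of $\lambda_t$, and then average over the mixture. The mixture has revenue $\mathrm{OPT}$, uses at most $\mathbf k$, and makes at most $k$ sales in expectation. Therefore
$$\mathbb E\sum_t(p_t-c_t)Y_t\ge\mathrm{OPT}-\frac1n\mathbb E\sum_t\langle\lambda_t,\mathbf k\rangle-12\delta k-3\,\mathbb EB-11-C\big(\sqrt{Kk\ln N}+K\ln N\big).$$
Adding the inequality of Lemma 5 cancels the terms in $\lambda_t$.

Let $\Phi=(H(\delta)+m)\ln^4(mn)$. Both $K\ln N$ and $\mathbb EB$ are at most $C\Phi$, so
$$R_n\le C\big(\delta k+\sqrt{k\Phi}+\Phi\big).$$
If $\Phi\le k$, the last term is at most the second. If $\Phi>k$, then $R_n\le\mathrm{OPT}\le k\le\sqrt{k\Phi}$. This proves the first bound. The second follows because $H(\delta)\le k\delta^2$ for every $\delta>\delta^*$. ∎

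## Appendix C. Proofs of the results used in Theorem 1

**Proof of Proposition 1.** The vectors $(\mathrm{Rev},\mathrm{Use})$ of finite mixtures form a convex set, and the constant rule $1$ is strictly feasible. Lagrangian duality therefore gives $\lambda\ge0$ with
$$\mathrm{OPT}=\sup_\pi\{\mathrm{Rev}(\pi)+\langle\lambda,\mathbf k-\mathrm{Use}(\pi)\rangle\}.$$
Every rule with positive weight in an optimal mixture attains this supremum.

Such a rule maximizes $(p-\langle\lambda,a(X)\rangle)S_X(p)$ almost surely. Otherwise, by left-continuity of $S_x$, some rational price would improve it on a set of positive probability.

When $\langle\lambda,a(x)\rangle>1$, every maximizer has $S_x(p)=0$, so it is also a maximizer at cost $1$. Set $\lambda_i^*=\min\{\lambda_i,1\}$. Since $a$ is binary, this leaves $\min\{1,\langle\lambda,a(x)\rangle\}$ unchanged. ∎

**Proof of Proposition 2.** If $f_c(y)=0$, then $f_c$ vanishes on $[c,y]$ and the first claim holds.

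Otherwise $h=1/S$ is finite, convex and nondecreasing on $(c,y]$. Fix $p_0\in(c,y)$, and let $\ell\le h$ be a supporting line at $p_0$. Its slope is nonnegative. We have
$$\frac{p_0-c}{\ell(p_0)}=f_c(p_0)\le f_c(y)\le\frac{y-c}{\ell(y)},$$
which rearranges to $(y-p_0)\ell(c)\ge0$.

Hence $(p-c)/\ell(p)$ is nonnegative and concave on $(c,y]$. It dominates $f_c$ there and equals it at $p_0$. Its tangent at $p_0$ therefore dominates $f_c$ on $[c,y]$, including at the endpoint where $f_c(c)=0$. Since $p_0$ was arbitrary, $f_c$ is concave on $[c,y]$. It is nondecreasing because it is maximal at $y$.

For the second claim, it suffices to find $\theta\in[0,1]$ with
$$f_c(u)-f_c(g)\le\theta(u-g),\qquad f_c(g)-f_c(z)\ge\theta(g-z).$$

If $z\le c$ or $z=g$, take $\theta=S(g)$. Monotonicity of $S$ gives $f_c(u)\le(u-c)S(g)$ and $f_c(z)\le(z-c)S(g)$, which are the two inequalities.

If $c<z<g$, take the slope of the chord of $f_c$ from $z$ to $g$. It is nonnegative because $f_c$ is nondecreasing. It is at most $S(g)$ because $f_c(z)\ge(z-c)S(g)$. Concavity gives the first inequality. ∎

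**Proof of Lemma 1.** From list $r$, select the first rule $\hat\pi$ that is within $\delta$ of $\pi$ on the first $s=2^r$ covariates. Let $s'=\min\{s,n-s\}$. Let $B_r$ count the points among the next $s'$ covariates at which $|\hat\pi-\pi|>3\delta$. Then $B\le1+\sum_rB_r$.

Swap $X_i$ with $X_{s+i}$ with probability $1/2$, independently for each $i\le s'$. This leaves the law of the sample unchanged. Condition on the $s+s'$ points before swapping, and fix a $\delta$-cover of $\Pi$ on them with at most $M$ members.

Suppose that $B_r\ge b$ for the swapped sample. Then some member $\pi'$ of the cover has $|\pi'-\pi|>2\delta$ at $b$ or more points, none of which lies in the first $s$ positions. For a fixed $\pi'$, this has probability at most $2^{-b}$ over the swaps. Thus $\mathbb P(B_r\ge b)\le M2^{-b}$, and summing over $b$ gives $\mathbb EB_r\le\log_2M+2$. ∎

**Proof of Lemma 2.** Every rounded price $p$ in group $D$ satisfies $p\ge c+D$. Hence
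$$0\le p-c-D\le p-c,\qquad |p-c-2D|\le p-c. \tag{4}$$
It follows that $f_c(g_e(j))\ge0$, $I_{e,j}\ge-1/2$ and $T_{e,j}\ge-1$. This proves $s_e\ge-2$.

For the main claim, set
$$v'=\max\{v,c\},\qquad y'=\max\{y^*,v'\},\qquad u=\max\{\bar y_e,v'\},\qquad F=f_{v'}.$$
The hypotheses give
$$v'\le u\le y',\qquad u\le\bar y_e+\varepsilon,\qquad y'-u\le\Delta,\qquad c+D\le v'\le c+2D+2\varepsilon. \tag{5}$$
If $y^*<v$, then $S(y^*)=0$, because $f_v(y^*)\ge f_v(v)=0$. We record three facts.

(a) *We have $f_c(y')\ge f_c(y^*)$.* If $y'\ne y^*$, then $y^*<v$ or $y^*<c$. In either case $f_c(y^*)\le0\le f_c(y')$.

(b) *We have $F(p)\le F(y')$ on $[v',y']$.* This is trivial if $y'=v'$. Otherwise $y'=y^*$, and it follows from $F=f_v-(v'-v)S$ and monotonicity of $S$.

(c) *If $D>0$, then $y'$ maximizes $F$ on $[0,1]$.* In this case $v'=v$. Either $y'=y^*$, or $y'=v$ and the maximum is zero.

Fix a block $j$ with $\kappa_e(j)>0$. Put $g=g_e(j)$ and $G=F(y')-F(g)$. We have $G\ge0$, by (b) if $g\ge v'$, and because $F(g)\le0$ otherwise. Also $G\le(y'-g)S(g)\le1$. We bound the three parts of the score in terms of $G$.

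*The rounded profit.* Since $f_c=F+(v'-c)S$ and $g\le y'$, fact (a) gives
$$f_c(g)\ge f_c(y')-G\ge f_c(y^*)-G. \tag{6}$$

*The test.* Suppose that $j>1$ and $D>0$. Each $p$ in the support of $\mu_{j-1}$ satisfies $p\ge b_{j-1}\ge\bar y_e\ge g$. By (5) and (c),
$$f_{c+D}(g)-f_{c+D}(p)=F(g)-F(p)+(v'-c-D)(S(g)-S(p))\ge-G .$$
In the other cases $T_{e,j}=0$. Thus, in all cases,
$$T_{e,j}\ge-G. \tag{7}$$

*The refund.* Suppose that $j<J$. Each $z$ in the support of $\mu_{j+1}$ satisfies $z\le b_j\le g$. By (1) and (5), $u-g\le(g-z)/8+2\varepsilon$. By (b), Proposition 2 applies at cost $v'$ and gives
$$F(u)-F(g)\le\tfrac18(F(g)-F(z))+2\varepsilon .$$
In addition, $F(y')-F(u)\le(y'-u)S(y')\le\Delta S(y^*)$. Adding these two inequalities yields
$$F(g)-F(z)\ge8G-8\Delta S(y^*)-16\varepsilon .$$
By (5),
$$f_{c+2D}(g)-f_{c+2D}(z)=F(g)-F(z)+(c+2D-v')(S(z)-S(g))\ge F(g)-F(z)-2\varepsilon .$$
Averaging over $z$ and dividing by four gives
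$$I_{e,j}\ge2G-2\Delta S(y^*)-5\varepsilon. \tag{8}$$
This also holds for $j=J$, where $I_{e,J}=2\ge2G$.

When we add (6), (7) and (8), the terms in $G$ cancel. Averaging over $j$ with weights $\kappa_e(j)$ completes the proof. ∎

**Proof of Lemma 3.** The differences $\mu_j-\mu_{j+1}$ have total mass zero, so $\nu$ has total mass one. Within a group, the coefficient of $\mu_j$ in (2) is
$$W_j\big(1\pm\tfrac14\mathbf 1\{j<J\}\mp\tfrac12\mathbf 1\{j>1\}\big)\ge W_j/2. \tag{9}$$
Hence $\nu$ is a probability distribution.

The weighted sum of the scores in group $D$ equals
$$\sum_jW_j\mu_jf_c+2W_J+\sum_{j<J}(\mu_j-\mu_{j+1})\Big[\frac{W_j}4f_{c+2D}-\mathbf 1\{D>0\}W_{j+1}f_{c+D}\Big].$$
For $D=0$, the bracket equals $W_jf_c/4$. For $D>0$, it equals $-W_jf_c/4$, because $W_{j+1}=W_j/2$ and
$$f_{c+2D}-2f_{c+D}=-f_c .$$
Comparing with (2), we get
$$\sum_ew_es_e=\nu f_c+\sum_ew_e\beta_e .$$
The last block holds a fraction $1/(2^J-1)\le\varepsilon$ of its group's weight, so $\sum_ew_e\beta_e\le2\varepsilon$.

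Finally, set $\tau_0=U$. For $e\ne0$, with the convention $\mu_0=\mu_{J+1}=0$, set
$$\tau_e(p)=\sum_j\kappa_e(j)\Big[\tfrac94\mathbf 1\{p=g_e(j)\}+\tfrac14\mu_{j+1}(p)+\mu_{j-1}(p)\Big]\le4 .$$
By (4), $|\sigma_e(p)|\le(p-c)\tau_e(p)$. Within a group,
$$\sum_ew_e\tau_e\le\big(\tfrac94+\tfrac12+\tfrac12\big)\sum_jW_j\mu_j .$$
Together with (9), this gives $\sum_ew_e\tau_e\le7\nu$ when we sum over all experts. ∎

**Proof of Lemma 4.** Given the past and the covariates, $\hat s_e$ is unbiased for $s_e$. Since $q(p)\ge8\eta$ on $P$, we have $\eta\hat s_e\le2\eta+1/2\le1$. The exponential weights inequality, which follows from $e^x\le1+x+x^2$ for $x\le1$, gives
$$\sum_t\hat s_{e,t}\le\sum_t\sum_{e'}w_{e',t}\big(\hat s_{e',t}+\eta\hat s_{e',t}^2\big)+\frac{\ln N}\eta. \tag{10}$$

Because $q\ge\nu/2$, Lemma 3 bounds the conditional second moment:
$$\mathbb E\sum_ew_e\hat s_e^2\le8\varepsilon+2\sum_{p\in P}\frac{(p-c)^2S(p)}{q(p)}\sum_ew_e\tau_e(p)^2\le8\varepsilon+112\sum_{p\in P}f_c(p)\le8\varepsilon+112Ks_0 .$$
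Since $f_c\ge0$ on $P$, we also have $\nu f_c\le(1+16\eta K)\,qf_c$.

Write $Z_e=\mathbb E\sum_ts_{e,t}$ and $Z=(1+16\eta K)A+3+(\ln N)/\eta$. Taking expectations in (10) gives
$$Z_e\le Z+112\eta KZ_0\qquad\text{for every }e.$$
For $e=0$ this implies $Z_0\le2Z$, since $112\eta K\le1/2$. Hence $Z_e\le(1+224\eta K)Z$. Expanding, and using $224\eta K\le1$, proves the lemma. ∎

**Proof of Lemma 5.** Every posted price is at least $c_t$. If $\langle\lambda_t,a(X_t)\rangle\ge1$, then $p_t=1$ and $Y_t=0$. Thus $c_tY_t=\langle\lambda_t,a(X_t)\rangle Y_t$ at all times.

For the same reason, $Q_{i,t}$ cannot increase when $Q_{i,t}\ge\sqrt{k_i}$. Hence $Q_{i,t}<\sqrt{k_i}+1$ and $\lambda_{i,t}\le2$ throughout. The amount of resource $i$ used by time $t$ is an integer, and it is at most $Q_{i,t+1}+t\rho_i<k_i+1$. So the stock is never exceeded.

Let $d_t=a_i(X_t)Y_t-\rho_i$. Then $Q_{i,t+1}^2\le Q_{i,t}^2+2Q_{i,t}d_t+d_t^2$, and $\sum_td_t^2\le k_i+n\rho_i^2\le2k_i$. Summing over $t$ gives $\sum_t\lambda_{i,t}d_t\ge-\sqrt{k_i}$. By the definition of $\rho_i$ and the bound $\lambda_{i,t}\le2$,
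$$\sum_t\lambda_{i,t}a_i(X_t)Y_t\ge\frac{k_i}n\sum_t\lambda_{i,t}-3\sqrt{k_i}.$$
Sum over $i$ and use $\sum_i\sqrt{k_i}\le\sqrt{mk}$. ∎

## Appendix D. Proof of Theorem 2

Set $\delta=\delta^*/2$. Then $\delta\ge1/(2n)$ and $H(\delta)>k\delta^2$. Fix $n$ points on which $\Pi$ contains a $\delta$-separated family of size $e^{H(\delta)}\ge2$.

**Finding independent choices.** We adapt the counting argument of Alon et al. (1997). Partition $[1/4,3/4]$ into $\lceil2/\delta\rceil$ equal bins, each of length at most $\delta/4$.

A *test* consists of one of the $n$ points, a low bin and a high bin, with a gap of at least $\delta/2$ between the bins. There are at most $\Lambda=n\lceil2/\delta\rceil^2$ tests. Any two separated rules fall in the two bins of some test.

A family *shatters* a set of tests at distinct points if every choice of low or high bins is realized by one of its rules. We claim that a separated family of size at least $(3\Lambda)^r$ shatters at least $2^r$ sets, counting the empty set.

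The claim is clear for $r=0$. For $r\ge1$, split the family into disjoint pairs, leaving out at most one rule, and assign to each pair a test that distinguishes it. Some test is assigned to at least $(3\Lambda)^{r-1}$ pairs. Their low members and their high members form two separated families. By induction, each shatters at least $2^{r-1}$ sets, and none of these sets uses the point of that test. The original family shatters every set shattered by either subfamily. For every set shattered by both, it also shatters that set with the test added. This proves the claim.

Let $d\ge1$ be the largest size of a shattered set. There are at most $(\Lambda+1)^d$ sets of at most $d$ tests, so
$$d\ln(\Lambda+1)\ge\big\lfloor H(\delta)/\ln(3\Lambda)\big\rfloor\ln2 .$$
Together with $d\ge1$ and $\ln\Lambda\le C\ln n$, this gives
$$d\ge\frac{k\delta^2}{C\ln^2n}. \tag{11}$$

**The instances.** Let $X$ be uniform on the $d$ points of a shattered set. Put $\rho=k/n$ and
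$$\alpha=\min\big\{\delta/8,\ \tfrac14\sqrt{d/k}\big\}.$$

Consider one of these points. Let $[l,l']$ and $[u,u']$ be the closures of its low and high bins, and let $w=u-l'$. Each bin has length at most $w$, and $\alpha\le w/4\le1/8$. On $[0,u']$, define
$$\psi_-(p)=\frac{\alpha(p-l')_+}{w},\qquad
\psi_+(p)=\begin{cases}\dfrac{\alpha(u-l)}{w}\cdot\dfrac pl,&p\le l,\\[2mm] \dfrac{\alpha(u-p)_+}{w},&p\ge l,\end{cases}$$
and
$$h_\pm(p)=8p+(1-p/l)_++\psi_\pm(p).$$

We have $0\le\psi_\pm(p)\le2\alpha\min\{1,4p\}$ and $h_\pm(p)\ge1+4p$. Both functions $h_\pm$ are increasing, and $h_-$ is clearly convex. The three successive slopes of $h_+$ are at most $7$, equal to $8-\alpha/w$, and equal to $8$, so $h_+$ is convex too.

Let $S_\pm=\rho/h_\pm$ on $(0,u']$, with $S_\pm(0)=1$ and $S_\pm=0$ above $u'$. These are regular demand curves.

The revenue $pS_\pm(p)$ is at most $\rho/8$. Equality holds on the low bin for $S_-$ and on the high bin for $S_+$. Each $\omega\in\{-,+\}^d$ thus defines an instance, and shattering supplies a rule in $\Pi$ that maximizes revenue at all $d$ points. This rule sells with probability at most $k/n$, so it is feasible. Hence A1, A2 and A3 hold, and $\mathrm{OPT}=k/8$.

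**The cost of a wrong price.** Call a price *wrong* if it is at least $(l'+u)/2$ under $S_-$, or below $(l'+u)/2$ under $S_+$. A wrong price either earns nothing, or satisfies $p\le3/4$ and $h_\pm(p)\ge8p+\alpha/2$. In both cases its expected revenue is at most $\rho/8-\rho\alpha/112$.

**The instances are hard to distinguish.** For $0<p\le u'$, bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(S_+(p))\,\|\,\mathrm{Ber}(S_-(p))\big)\le\frac{\rho\,(h_+(p)-h_-(p))^2}{h_+(p)^2\,(h_-(p)-\rho)}\le\frac{4\rho\alpha^2\min\{1,4p\}^2}{4p}\le4\rho\alpha^2 .$$
At other prices the divergence is zero.

Each point appears $n/d$ times in expectation. By the chain rule, flipping one coordinate of $\omega$ changes the law of the history by a divergence of at most $4k\alpha^2/d\le1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

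Since $X_t$ is independent of the earlier history, it follows that for uniform $\omega$ each posted price is wrong with probability at least $1/4$. Some instance therefore has $R_n\ge k\alpha/448$. By (11), $\alpha\ge\delta^*/(C\ln n)$, which proves the theorem. ∎

## Appendix E. Extensions

### E.1 Dropping A2 and A3: proof of Proposition 3

We may assume that $\ln N\le k$, since the bound is trivial otherwise. For Fixed-Grid CURB, the conclusions of Lemma 3 hold with $\beta_\pi=0$ and $\tau_\pi(p)=\mathbf 1\{p=g_\pi\}$. Lemmas 4 and 5 therefore apply.

Write $y=\pi(X_t)$. If $y\ge c$, then
$$f_c(g_\pi)\ge(g_\pi-c)S(y)\ge f_c(y)-\delta S(y).$$
If $y<c$, then $f_c(g_\pi)=0\ge f_c(y)$. So (3) holds with $B=0$ for every $\pi\in\Pi$.

The argument following (3) now applies to any feasible mixture of rules in $\Pi$. It bounds the revenue shortfall by
$$C\Big(\delta k+\sqrt{k\ln N/\delta}+\ln N/\delta+\sqrt{mk}\Big).$$
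Substituting $\delta=(\ln N/k)^{1/3}$ completes the proof. ∎

### E.2 Adversarial covariates and demand

Lemmas 2, 3 and 4 do not use the distribution of the covariates. Suppose that supply is unlimited and $\Pi$ is finite. Fix arbitrary sequences of covariates $x_t$ and regular curves $S_t$, with valuations drawn independently. Assume that some $\pi\in\Pi$ gives a maximizer $\pi(x_t)$ of $pS_t(p)$ at every time.

Run Steps 2–5 with $c_t=0$ and $k=n$, using the rules as experts with announcements $(\pi(x_t),0)$. Lemma 2 with $\Delta=0$ and Lemma 4 with $A\le n$, together with the trivial bound $n$, give regret
$$O\Big(\sqrt{n\ln(1+|\Pi|)\ln^3n}\Big)$$
against the seller who posts the best price to every customer.
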